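# The Two-Bodies Cost of a Three Bodies Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Classic recurrent neural networks (RNN) couple neurons in pairs, while three bodies recurrent networks (TBRNN) couple them in triples. Universal approximation does not tell the two apart, because it lets the network grow with the accuracy. This work asks how many two-bodies neurons are needed to reproduce a given TBRNN of $N$ neurons to every accuracy, when the RNN may take $s$ steps for each step of the TBRNN.

For almost every connectivity tensor, no finite number suffices when $s=1$. For $s\ge2$ the number is $\Theta(N^2/s+N^{3/2})$, and its minimum over $s$ is $N^{3/2}/\sqrt2+O(N)$. For almost every network of rank $R$ it is $\Theta(N+R/s+\sqrt{NR})$. For every individual tensor and fixed $s\ge 2$, it is of the order of $N$ plus the border rank. Finally, for $q$ bodies and $s>q/2$ it is $\Theta(N^{\lceil q/2\rceil}/s+N^{q/2})$, so slowing down lowers the order of the cost only when $q$ is odd.

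## 1 Introduction

A model of a biological system usually has simpler interactions than the system itself. The vanilla RNN updates its state by

$$z_t=\tanh(Jz_{t-1}+Bu_t+b),\tag{1}$$

so each weight joins one source neuron to one target neuron. Motivated by enzymatic reactions, [1] introduced the TBRNN, in which each weight joins two sources to one target. That work studies its low-rank form and its universality, and proposes to show that it has an advantage over (1).

One may doubt that there is any advantage, since RNNs approximate all continuous open dynamical systems on finite horizons [15]. Moreover, four smooth neurons multiply two numbers to any accuracy [9], and hidden neurons can replace many-body synapses by pairwise ones [8]. These facts suggest a quantitative question: **what is the smallest RNN that reproduces a given TBRNN to every accuracy?** We know of no earlier treatment of it. The answer depends on how much time the RNN is given, and we determine this dependence.

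Several works compare first and second order networks. For threshold neurons, [6] separated them by the automata they can represent. For products of the state with the input, [10] proved strict hierarchies in the tensor rank, under exact representation. Neither counts the first order neurons needed for approximation. Our size measure, a fixed number of neurons serving every accuracy, is taken from [14]. That work treats feed-forward networks, and its lower bounds are for one hidden layer.

The closest methods come from algebraic complexity. Strassen [16] showed that the number of multiplications needed to compute a set of quadratic forms is a tensor rank. For generic polynomials, the square root of the number of coefficients is a lower bound, which can nearly be attained [7, 11, 13]. An RNN differs from an arithmetic circuit in two respects. It only approximates its target, with transcendental neurons and unbounded weights. It also has to reuse the same weights at every step. These lead to two separate limits, $N^2/s$ and $N^{3/2}$, and we show that for $s\ge2$ there are no others.

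## 2 Methods

### 2.1 Teacher model

The teacher is the TBRNN of [1, equation 6], with one input channel for each neuron:

$$h_t=\tanh\big(Q(h_{t-1})+u_t\big),\qquad Q_i(h)=\sum_{j,k}\mathcal W_{ijk}h_jh_k,\tag{2}$$

where $N\ge 2$, $h_0=0$ and $u_t\in[-1,1]^N$. A rank $R$ teacher has

$$\mathcal W=\frac1{N^2}\sum_{r=1}^R\mathbf l^{(r)}\otimes\mathbf m^{(r)}\otimes\mathbf n^{(r)}.\tag{3}$$

Let $\mathcal P_p$ be the space of homogeneous polynomial maps $\mathbb R^N\to\mathbb R^N$ of degree $p$. A *$q$-bodies network* is (2) with any $Q\in\mathcal P_{q-1}$. Unless stated otherwise, $q=3$.

### 2.2 Student model

A student with $M$ neurons and *slowdown* $s$ holds each input for $s$ ticks, and is read once every $s$ ticks:

$$z_\tau=\tanh\big(Jz_{\tau-1}+Bu_{\lceil\tau/s\rceil}+b\big)\in\mathbb R^M,\qquad \hat h_t=Cz_{st}+c.\tag{4}$$

Its parameters $J,B,b,C,c,z_0$ are arbitrary.

**Definition 1.** *The two-bodies cost $M_s(Q)$ is the least $M$ with the following property. For every horizon $T$ and every $\epsilon>0$, some student with $M$ neurons and slowdown at most $s$ satisfies $\|\hat h_t-h_t\|_\infty<\epsilon$ for all $t\le T$ and all input sequences. If there is no such $M$, then $M_s(Q)=\infty$. We write $M_\infty(Q)=\min_sM_s(Q)$.*

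Thus the weights may depend on $T$ and $\epsilon$, but the size may not.

### 2.3 Border rank

**Definition 2.** *The border rank $\underline R(Q)$ of $Q\in\mathcal P_2$ is the least $r$ such that $Q$ is a limit of maps $h\mapsto\sum_{\nu=1}^r l_\nu(a_\nu\cdot h)^2$ with $l_\nu,a_\nu\in\mathbb R^N$.*

We will often use the identity

$$4xy=(x+y)^2-(x-y)^2.\tag{5}$$

It shows that a rank $R$ teacher has $\underline R\le2R$.

## 3 Results

Implied constants are absolute, except for a dependence shown by a subscript. "Almost every" refers to Lebesgue measure. Theorem 1 is proved in Appendix C, Theorems 2–4 in Appendices A and B, and Proposition 5 in Section A.4.

### 3.1 Real time

**Theorem 1.** *If some $Q_i$ contains a monomial $h_jh_k$ with $j\ne k$, then $M_1(Q)=\infty$. Otherwise $M_1(Q)\le2N$.*

So a single interaction between two different source neurons already puts a TBRNN at a positive distance from the real-time RNNs of any fixed size.

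### 3.2 Trading time for neurons

**Theorem 2.** *For every $Q\in\mathcal P_2$ and $s\ge2$, with $\underline R=\underline R(Q)$,*

$$\max\Big\{N,\ \frac{\underline R-2N}{2s}\Big\}\ \le\ M_s(Q)\ \le\ O\Big(N+\frac{\underline R}s+\sqrt{N\underline R}\Big).$$

In particular $M_s=\Theta_s(N+\underline R)$. Hence, at fixed $s\ge2$, a family of TBRNNs saves more than a constant factor in neurons exactly when $\underline R/N$ is unbounded.

For example, let the state be an $n\times n$ matrix $X$ and let $Q(X)=X^2$. The square of $\left(\begin{smallmatrix}0&X_1\\X_2&0\end{smallmatrix}\right)$ contains $X_1X_2$. Rank and border rank define the same matrix multiplication exponent $\omega$ [2, Chapter 15], so $\underline R=n^{\omega+o(1)}$. The cost of this network at fixed $s\ge2$ is therefore $N^{\omega/2+o(1)}$.

For typical teachers, the upper bound is tight at every slowdown.

**Theorem 3.**

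1. *Let $1\le R\le N(N+1)/2$. For almost every choice of vectors in (3), and all $s\ge2$,*
$$M_s=\Theta\big(N+R/s+\sqrt{NR}\big).$$
2. *For almost every $\mathcal W$, and all $s\ge2$,*
$$M_s=\Theta\big(N^2/s+N^{3/2}\big),\qquad M_\infty=N^{3/2}/\sqrt2+O(N).$$

The upper bounds hold for every tensor of the given form. Time can be exchanged for neurons until $s$ is about $\sqrt N$. Beyond that point, the limit is the number of synapses available to store $\mathcal W$.

### 3.3 More bodies

**Theorem 4.** *Let $q\ge3$. For almost every $Q\in\mathcal P_{q-1}$, and all $s>q/2$,*

$$M_s(Q)=\Theta_q\big(N^{\lceil q/2\rceil}/s+N^{q/2}\big).$$

At fixed slowdown, three and four bodies both cost $\Theta(N^2)$ neurons, and five and six bodies both cost $\Theta(N^3)$. For odd $q$ this exceeds the parameter counting bound by a factor $\sqrt N$.

### 3.4 Finite accuracy

With bounded weights and fixed $s$, the quadratic cost already appears at polynomial accuracy.

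**Proposition 5.** *Let $Q_i(h)=\frac1N\sum_{j<k}\pm h_jh_k$, with all signs independent and uniform. The following holds with probability at least $1-2^{-N^2(N-1)/4}$. Every student with $sM\le N(N-1)/160$, whose entries of $J,B,C$ are at most $L\ge1$ in absolute value, has error at least $(NL)^{-O(s)}$ on some input of length two.*

## 4 Work plan

Three questions remain open.

1. **Constants.** We found the leading constant only for $M_\infty$. The factor $2s$ in Theorem 2 arises because a neuron might serve two consecutive teacher steps at once, and we do not know whether this can help.
2. **Few inputs.** Our constructions work with any input matrix. Our lower bounds use the fact that every teacher neuron can be driven and observed, and the cost may be smaller otherwise.
3. **Continuous time.** All results concern the discrete model. In continuous time large weights can act as a fast internal clock, so the role of $s$ has to be played by another resource.

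## A Lower bounds on the two-bodies cost

Call a set or a map *definable* if it is first order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Polynomials, $\tanh$ and $\operatorname{artanh}$ are definable. Definability is preserved by composition, differentiation, images and closures. This structure is o-minimal [18], a fact applied to neural networks in [12]. We use two standard consequences [4, Chapters 3–4]:

- **(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(F2)** Definable sets have a dimension, which does not increase under definable maps or closure. A definable subset of $\mathbb R^m$ of dimension less than $m$ is null.

### A.1 Small errors have small derivatives

Since the weights are unbounded, uniform convergence does not give convergence of derivatives at a prescribed point. It does control them at most points.

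**Lemma A.1.** *Let $(g_\theta)$ be a definable family of smooth real functions on a bounded open cube $K$. For every multi-index $\alpha$ and every $\eta>0$,*

$$\sup_\theta\ \operatorname{vol}\{x\in K:\ |g_\theta(x)|\le\epsilon,\ |\partial^\alpha g_\theta(x)|\ge\eta\}\longrightarrow0\qquad(\epsilon\to0).$$

*Proof.* The case $\alpha=0$ is trivial. Suppose $\partial^\alpha=\partial_j$. By (F1), the set meets each line parallel to $e_j$ in a bounded number of intervals, uniformly in the line and in $\theta,\epsilon,\eta$. By the mean value theorem, each interval has length at most $2\epsilon/\eta$. Fubini's theorem gives the claim.

If $\partial^\alpha=\partial_j\partial^\beta$, then for any $\eta'>0$ the set is contained in

$$\{|g_\theta|\le\epsilon,\ |\partial^\beta g_\theta|\ge\eta'\}\ \cup\ \{|\partial^\beta g_\theta|\le\eta',\ |\partial_j\partial^\beta g_\theta|\ge\eta\}.$$

The second set is uniformly small when $\eta'$ is small, by the first case. For that $\eta'$, the first set is uniformly small when $\epsilon$ is small, by induction. □

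### A.2 The contribution of one neuron

A *circuit* with $U$ neurons is a map $F$ from an open subset of $\mathbb R^N$ to $\mathbb R^N$ of the form

$$a=Jz+Bx+b,\qquad z_k=\sigma_k(a_k),\qquad F(x)=Cz+Ax+c,\tag{6}$$

where $J\in\mathbb R^{U\times U}$ is strictly lower triangular and each $\sigma_k$ is $\tanh$ or $\operatorname{artanh}$. Its depth is unrestricted.

For a power series in $\xi\in\mathbb R^N$, let $[\cdot]_p$ be its part of degree $p$ and $[\cdot]_{>p}$ its part of degree above $p$.

**Definition 3.** *For $d\ge1$, let $\mathcal E_d\subset\mathcal P_{2d}$ consist of the maps*

$$\Big[\gamma(\xi)\cdot\big[f(\alpha(\xi))\big]_{>d}\Big]_{2d}.$$

*Here $\alpha$ is a scalar polynomial of degree at most $d$ with $\alpha(0)=0$, $\gamma$ is an $\mathbb R^N$-valued polynomial of degree at most $d-1$, and $f$ is a univariate polynomial of degree at most $2d$. Let $\mathcal S_d(U)$ be the closure of the set of sums of $U$ elements of $\mathcal E_d$.*

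These sets increase with $U$. Counting the coefficients of $\alpha,\gamma,f$ and using (F2),

$$\dim\mathcal S_d(U)=O_d(UN^d).\tag{7}$$

The set $\mathcal E_1$ consists of the maps $l(a\cdot\xi)^2$, so

$$\mathcal S_1(U)=\{Q:\underline R(Q)\le U\},\qquad \dim\mathcal S_1(U)\le2NU.\tag{8}$$

The next lemma shows that the order $U^2$ weights between neurons give no freedom beyond (7). For $d=1$ it is Strassen's truncation [16]. The general case follows the idea of Wigner's $2n+1$ rule in perturbation theory.

**Lemma A.2.** *At every point $x_0$, the Taylor term of degree $2d$ of a circuit with $U$ neurons is a sum of $U$ elements of $\mathcal E_d$.*

*Proof.* Put $\xi=x-x_0$, and let $\bar a,\bar z$ be the Taylor polynomials of degree $d$ of $a,z$. Then $e:=z-\bar z=O(|\xi|^{d+1})$. Since $d\ge1$, we have $a-\bar a=Je$.

Let $\Sigma(x)=\operatorname{diag}\big(\sigma_k'(a_k(x))\big)$ and $r_k=\sigma_k(\bar a_k)-\bar z_k$. Expanding $\sigma_k$ around $a_k$ gives

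$$r=(\mathrm{Id}-\Sigma J)e+O(|\xi|^{2d+2}).$$

In particular $r=O(|\xi|^{d+1})$. As $\bar z_k$ has degree at most $d$, the Taylor series of $r_k$ is $[\sigma_k(\bar a_k)]_{>d}$.

The matrix $\mathrm{Id}-\Sigma J$ is unipotent, so it has a smooth inverse. Let $\gamma_k(x)$ be the columns of $C(\mathrm{Id}-\Sigma J)^{-1}$. Then

$$F=(C\bar z+Ax+c)+\sum_{k=1}^U\gamma_kr_k+O(|\xi|^{2d+2}).$$

The bracket has degree at most $d<2d$. The term of degree $2d$ in $\gamma_kr_k$ involves $\gamma_k$ only up to degree $d-1$. It therefore lies in $\mathcal E_d$, with $\alpha=\bar a_k-a_k(x_0)$ and with $f$ the Taylor polynomial of $y\mapsto\sigma_k(a_k(x_0)+y)$. □

**Theorem A.3.** *If circuits $F_n$ with $U$ neurons converge uniformly on a bounded open cube to $Q\in\mathcal P_{2d}$, then $Q\in\mathcal S_d(U)$.*

*Proof.* Pass to a subsequence on which the activations $\sigma_k$ are fixed. The components of $F_n-Q$ then belong to one definable family. Let $\eta>0$. By Lemma A.1, for large $n$ there is a point at which all derivatives of order $2d$ of $F_n-Q$ are smaller than $\eta$ in absolute value. At that point the Taylor term of degree $2d$ of $Q$ is $Q$ itself, while that of $F_n$ lies in $\mathcal S_d(U)$ by Lemma A.2. Now let $\eta\to0$. □

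For $d=1$ this is exact. Indeed,

$$y^2=\lim_{\delta\to0}\frac{2\big(\tanh(1+\delta y)-\tanh1-\delta y\tanh'1\big)}{\delta^2\tanh''1},$$

and the affine terms can be placed in $Ax+c$. So the least size of a circuit of any depth that approximates a quadratic map to every accuracy *equals* its border rank.

### A.3 From circuits to recurrent networks

**Theorem A.4.** *Write $M=M_s(Q)$, and suppose it is finite.*

1. *$M\ge N$.*
2. *If $Q\in\mathcal P_{2d}$, then $Q\in\mathcal S_d(2sM+2N)$.*
3. *Let $V$ be a linear subspace of $\mathcal P_p$, $p\ge2$. For almost every $Q\in V$ and all $s$, we have $M+N+1\ge\sqrt{\dim V}$.*

*Proof.* For $x\in K=(-\frac12,\frac12)^N$, use the inputs $u_1=\operatorname{artanh}x$ and $u_2=0$. They give

$$h_1=x,\qquad h_2=\tanh Q(x).$$

Take students with $M$ neurons whose error on the horizon $T=2$ tends to zero. We may assume that they share one slowdown $s'\le s$.

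(1) The output $\hat h_1$ lies in an affine subspace of dimension at most $M$. Proper affine subspaces cannot come arbitrarily close to all of $K$.

(2) The values of $h_2$ lie in a compact subset of $(-1,1)^N$. So for small errors the map $x\mapsto\operatorname{artanh}\hat h_2$ is defined on $K$, and it tends uniformly to $Q$. Unfolded in time, it is a circuit with $N+2s'M+N$ neurons. Apply Theorem A.3.

(3) Choose a finite set $X\subset K$ on which the elements of $\mathcal P_p$ are determined by their values. Fix $M$ and $s'$. A student has $M^2+2MN+2M+N\le(M+N+1)^2$ parameters. By (F2), the closure of the set of all vectors $(\hat h_2(x))_{x\in X}$ has dimension at most $(M+N+1)^2$.

The map $Q\mapsto(\tanh Q(x))_{x\in X}$ is a definable injection. So the teachers that these students approximate lie in a definable set with the same dimension bound. This set is null in $V$ if $(M+N+1)^2<\dim V$. Take the union over all such $M$ and all $s'$. □

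### A.4 Finite accuracy

*Proof of Proposition 5.* Put $m=N^2(N-1)/2$ and $r=\lfloor N(N-1)/80\rfloor$, so that $2sM\le r$. Consider the maps $\sum_{\nu\le r}l_\nu(a_\nu\cdot h)^2$. Their $m$ coefficients of mixed monomials are cubic polynomials in $2Nr\le m/20$ variables.

Warren's theorem [17] states that $m$ real polynomials of degree at most $\ell$ in $n\le m$ variables realize at most $(4e\ell m/n)^n$ sign vectors in $\{\pm1\}^m$. Here this is at most $(240e)^{m/20}<2^{m/2}$. So with probability at least $1-2^{-m/2}$, every such map differs from $Q$ by at least $1/N$ in some mixed coefficient.

Set $u_2=0$, and regard $h_2$ and $\hat h_2$ as functions of $u_1$. At $0$, the quadratic term of $h_2$ is $Q$, and that of $\hat h_2$ has the above form by Lemma A.2. Hence some component $g$ of $\hat h_2-h_2$ satisfies $|\partial_j\partial_kg(0)|\ge1/N$ with $j\ne k$.

Suppose that at some tick all derivatives of orders $i=1,2,3$ of the student's neurons are bounded by $\Lambda^i$, with $\Lambda\ge1$. By the chain rule, the same holds at the next tick with $\Lambda$ multiplied by $O(ML)$. Since $M\le N^2$, the third derivatives of $g$ are bounded by some $\Gamma=(NL)^{O(s)}$ with $\Gamma\ge1$.

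Put $\delta=1/(4N\Gamma)$. Integrating $\partial_j\partial_kg$ over a square of side $\delta$ gives

$$|g(\delta e_j+\delta e_k)-g(\delta e_j)-g(\delta e_k)+g(0)|\ge\delta^2/(2N).$$

So one of these four inputs has error at least $\delta^2/(8N)$. □

## B RNNs with slowdown reproduce TBRNNs

### B.1 Scheduled networks

**Definition 4.** *A scheduled network of period $s$ consists of linear, square and tanh units, with activations $y$, $y^2$ and $\tanh y$. The input of each unit is a fixed linear combination of the unit values at the previous tick and of the current $u_t$. Each unit is on during a prescribed set of ticks in every period, and has value $0$ at the other ticks. All initial values are $0$.*

We number the ticks of a period $1,\dots,s$, and call the last tick of the previous period tick $0$. The network *runs* $Q$ if a block $H$ of $N$ tanh units, on at tick $s$, holds $h_t$ at the end of period $t$.

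**Lemma B.1.** *If a scheduled network of period $s$ runs $Q$, and has $n$ units of which $n'$ are square units, then $M_s(Q)\le n+n'+s$.*

*Proof.* The horizon is finite and the inputs are bounded. So locally uniform convergence of the update maps gives uniform convergence of the trajectories.

*Activations.* As in [9], replace $y$ and $y^2$ by

$$\frac{\tanh\delta y}{\delta},\qquad\frac{\tanh(1+\delta y)+\tanh(1-\delta y)-2\tanh1}{\delta^2\tanh''1},$$

and fix a small $\delta$. Each unit value is now a fixed linear combination of gated tanh neurons, plus a constant that is periodic in $\tau$. We obtain $n+n'$ neurons obeying

$$w_\tau=g_\tau\odot\tanh(J'w_{\tau-1}+B'u+\beta_\tau),$$

where $\odot$ is the entrywise product, and the binary gates $g_\tau$ and the biases $\beta_\tau$ have period $s$. We initialize each neuron at its value for $y=0$ and the gate $g_0$.

*Gates.* Put $z_\tau=w_\tau-(\mathbf 1-g_\tau)$, so that a neuron which is off has value $-1$. Then

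$$z_\tau=\lim_{L\to\infty}\tanh\big(J'z_{\tau-1}+B'u+\beta_\tau+J'(\mathbf 1-g_{\tau-1})-L(\mathbf 1-g_\tau)\big),$$

locally uniformly. Fixing a large $L$ gives an RNN with a periodic bias.

*Clock.* Add a directed ring of $s$ neurons with weights $2\operatorname{artanh}\frac12$ and no bias. Start one of them at $\frac12$ and the others at $0$. The value $\frac12$ moves one place at each tick, so the outgoing weights of the ring can supply any bias of period $s$.

The result has the form (4), and the output is read from the neurons of $H$. □

### B.2 Sharing the square units

Let $\Phi(h)\in\mathbb R^D$ list the monomials in $h$ of degrees $1,\dots,d$. For $d=1$ we have $\Phi(h)=h$ and $D=N$.

**Lemma B.2.** *If $Q(h)=\sum_{\nu=1}^\rho l_\nu(a_\nu\cdot\Phi(h))^2$ and $s\ge d+1$, then*

$$M_s(Q)=O_d\big(D+\rho/s+\sqrt{D\rho}\big).$$

*Proof.* Assume $\rho\ge1$. We build a network of some period $s'\le s$, and follow one period in which the previous teacher state is $h$.

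The block $H$ is on only at tick $s'$. A linear block $X$ has input $H+X$ and is on at ticks $1,\dots,s'-1$. Hence $H+X=h$ at ticks $0,\dots,s'-1$.

Write each monomial of degree $j\in\{2,\dots,d\}$ as a coordinate times a monomial of degree $j-1$. Compute it by (5), with two square units that are always on. By induction it is correct from tick $j-1$ onward. So a fixed linear function of $O(D)$ units, which we also call $\Phi$, equals $\Phi(h)$ at ticks $d-1,\dots,s'-1$.

If $s\le d+2$, take $s'=d+1$. Add square units $S_\nu$ with inputs $a_\nu\cdot\Phi$, always on, and give $H$ the input $\sum_\nu l_\nu S_\nu+u_t$. This runs $Q$ with $O(D+\rho)$ units, as required.

If $s\ge d+3$, put $k=\min\{s-d-2,\lceil\sqrt{\rho/D}\rceil\}$ and $s'=d+k+2$. Divide the terms of $Q$ into $k$ groups of size $\lceil\rho/k\rceil$, padding with zeros. Then

$$Q(h)=\sum_{j=1}^kL_j\big(A_j\Phi(h)\big)^{\odot2}$$

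for suitable matrices $L_j,A_j$. Use the following blocks, where $1\le j\le k$ and $G_0=0$.

| Block | Units | Input | On at ticks |
|---|---|---|---|
| $Y_j$ | $D$ linear | $\Phi$ | $d+j-1$ |
| $S$ | $\lceil\rho/k\rceil$ square | $\sum_jA_jY_j$ | all |
| $G_j$ | $N$ linear | $L_jS+G_{j-1}$ | $d+j+1$ |
| $H$ | $N$ tanh | $G_k+u_t$ | $d+k+2$ |

At tick $d+j-1$, the only $Y$ block that is on is $Y_j$, and it holds $\Phi(h)$. At the next tick $S=(A_j\Phi(h))^{\odot2}$. One tick later, $G_j$ holds the sum of the first $j$ groups. Thus $H$ receives $Q(h)+u_t$.

Lemma B.1 gives $O_d(kD+\rho/k)$ neurons. Finally, $kD\le D+\sqrt{D\rho}$ and $\rho/k\le(d+3)\rho/s+\sqrt{D\rho}$. □

### B.3 Using every synapse

For the leading constant, almost all of the student's weights must hold coefficients of $Q$.

**Lemma B.3.** *For every $Q\in\mathcal P_2$, we have $M_s(Q)\le N^{3/2}/\sqrt2+O(N)$ for some $s=O(N)$.*

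*Proof.* Let $\Pi$ be the cyclic shift of coordinates. Every quadratic monomial is an entry of $h\odot\Pi^eh$ for some $0\le e\le N/2$. Put $k=\lceil\sqrt{N/2+1}\rceil$. Padding with zeros, we can write

$$Q(h)=\sum_{e=0}^{k^2-1}A_e(h\odot\Pi^eh),\qquad A_e\in\mathbb R^{N\times N}.$$

Enumerate the pairs in $\{1,\dots,k\}^2$ as $(i_e,j_e)$, and let $s=3k^2+3$. The block $H$ is on only at tick $s$. All linear blocks below have $N$ units.

*Products.* Linear blocks $X,P_1,P_2,P_3$ are on at ticks $1,\dots,s-1$. Their inputs are $H+X$, $H+\Pi P_3$, $P_1$ and $P_2$ respectively. During these ticks $X=h$. The block $P_1$ equals $\Pi^eh$ at tick $3e+1$, and vanishes at ticks not congruent to $1$ modulo $3$. By (5), $2N$ square units that are always on give a signal $p$ equal to $X\odot P_1$ of the previous tick. So $p=h\odot\Pi^eh$ at tick $3e+2$, and $p=0$ at tick $3e+3$.

*Storage.* Take linear blocks $Y_1,\dots,Y_k$. Each receives $p$, and the weight matrix from $Y_{i_e}$ to $Y_{j_e}$ is $A_e$. For each $e$, the block $Y_{i_e}$ is on at tick $3e+3$ and the block $Y_{j_e}$ is on at tick $3e+4$. At all other ticks these blocks are off.

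No $Y$ block is on at tick $3e+2$, so at tick $3e+3$ we have $Y_{i_e}=h\odot\Pi^eh$. At that tick $p=0$, so at tick $3e+4$ we have $Y_{j_e}=A_e(h\odot\Pi^eh)$.

*Summation.* A linear block $G$ has input $\sum_jY_j$ and is on at the ticks $3e+5$, for $0\le e<k^2$. A linear block $Z$ has input $Z+G$ and is on at ticks $1,\dots,s-1$. Then $Z+G=Q(h)$ at tick $s-1$, and we give $H$ the input $Z+G+u_t$.

Lemma B.1 gives $kN+O(N)+s$ neurons, where $k\le\sqrt{N/2}+2$ and $s=O(N)$. □

### B.4 The bounds meet

*Proof of Theorem 2.* The lower bound follows from Theorem A.4(1,2) and (8). For the upper bound, approximate $Q$ by sums of $\underline R$ terms $l(a\cdot h)^2$. The trajectories of these teachers converge to those of $Q$, uniformly on each finite horizon. Lemma B.2 with $d=1$ gives the same size bound for all of them. □

*Proof of Theorem 3.* (1) The upper bound follows from Theorem 2 and $\underline R\le2R$.

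For almost every $\mathbf m,\mathbf n$, the $R$ forms $(\mathbf m^{(r)}\cdot h)(\mathbf n^{(r)}\cdot h)$ are linearly independent. Indeed, dependence is an algebraic condition, and it fails for $R$ distinct monomials. For such $\mathbf m,\mathbf n$, the map $\mathbf l\mapsto Q$ is a linear isomorphism onto a subspace $V$ of dimension $NR$.

By (8), almost every $Q\in V$ has $\underline R\ge R/2$. By Theorem A.4, almost every $Q\in V$ therefore satisfies, for all $s$,

$$M_s\ge N,\qquad 4sM_s\ge2sM_s+2N\ge R/2,\qquad 3M_s\ge M_s+N+1\ge\sqrt{NR}.$$

The sets excluded here are countable unions of sets definable in $(\mathbf l,\mathbf m,\mathbf n)$, so Fubini's theorem applies.

(2) Repeat the argument with $V=\mathcal P_2$ and $R=N(N+1)/2$. Here $\dim V=NR$, and every $Q$ has the form (3), with one term for each monomial. Theorem A.4(3) gives $M_\infty\ge N^{3/2}/\sqrt2-N-1$, and Lemma B.3 matches it. □

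*Proof of Theorem 4.* Let $d=\lfloor q/2\rfloor$, so that $1\le q-1-d\le d$. Each $Q_i$ is a sum of at most $N^{q-1-d}$ products of a monomial of degree $q-1-d$ and a form of degree $d$. Both factors are linear in $\Phi$. By (5), Lemma B.2 applies with $\rho\le2N^{\lceil q/2\rceil}$ and $D=O_q(N^d)$. This gives the upper bound.

Next, $\dim\mathcal P_{q-1}\ge N^q/(q-1)!$. So Theorem A.4(1,3) gives $M_s=\Omega_q(N^{q/2})$ for almost every $Q$, which settles even $q$.

Let $q=2d+1$. By (7), almost every $Q$ belongs to $\mathcal S_d(U)$ only when $U=\Omega_q(N^{d+1})$. Theorem A.4(1,2) then gives $4sM_s=\Omega_q(N^{d+1})$. □

## C RNNs do not reproduce TBRNNs in real time

We show that a real-time student must compute the teacher's pre-activation with a single layer, and that it cannot. The first step reads neurons from complex poles, as [5] does for exact identities. We need a version that holds for approximations, uniformly over all weights.

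### C.1 Poles cannot move

**Lemma C.1.** *For every $m\in\mathbb N$ and $\eta>0$ there is $\kappa$ such that every sum $g(v)=\sum_{j=1}^mc_je^{\lambda_jv}$ with real exponents satisfies*

$$|g(i\pi/2)|\le\kappa\sup_{[-\eta,\eta]}|g|.$$

*Proof.* Assume the $\lambda_j$ are distinct. Fix a nonzero, even, smooth function $\chi\ge0$ supported in $(-\eta,\eta)$, and put $X(\lambda)=\int e^{\lambda v}\chi(v)\,dv$. For real $\lambda$ we have $X(\lambda)\ge ce^{c|\lambda|}$ for some $c>0$, and $|X^{(k)}|\le\eta^kX$. Hence $\psi(\lambda)=e^{i\pi\lambda/2}/X(\lambda)$ decays exponentially, and so does each of its derivatives.

Let $P$ be the polynomial of degree less than $m$ that interpolates $\psi$ at the $\lambda_j$. Integration by parts gives

$$\int g\cdot P(-\partial_v)\chi\,dv=\sum_jc_jP(\lambda_j)X(\lambda_j)=g(i\pi/2).$$

It remains to bound the coefficients of $P$ independently of the nodes.

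By Newton's formula, each coefficient is a signed sum of at most $2^m$ terms $\psi[\Lambda]\prod_{\mu\in S}\mu$. Here $\psi[\Lambda]$ is the divided difference on a set $\Lambda$ of nodes, and $S\subsetneq\Lambda$. For $\mu\in\Lambda$, the Leibniz rule gives

$$\mu\,\varphi[\Lambda]=(\lambda\varphi)[\Lambda]-\varphi[\Lambda\setminus\{\mu\}].$$

Apply it once for each $\mu\in S$. The term becomes a signed sum of at most $2^m$ divided differences, of order less than $m$, of functions $\lambda^a\psi$ with $a<m$. A divided difference of order $k$ is bounded by the supremum of the $k$-th derivative, and all these suprema are finite. □

**Lemma C.2.** *For every $M$ and $\eta>0$ there is $\epsilon_0>0$ with the following property. If a function $f(v)=c_0+\sum_{k=1}^Mc_k\tanh(a_k+b_kv)$ with real parameters satisfies $|f-\tanh|<\epsilon_0$ on $[-\eta,\eta]$, then $|a_k|<\eta|b_k|$ for some $k$.*

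*Proof.* Suppose $|a_k|\ge\eta|b_k|$ for all $k$. Since $\tanh$ is odd, we may assume $a_k\ge\eta|b_k|$. Then $E_k(v)=e^{-2(a_k+b_kv)}$ lies in $(0,1]$ on $[-\eta,\eta]$, and $\tanh(a_k+b_kv)=(1-E_k)/(1+E_k)$.

Put $\Delta=\prod_k(1+E_k)$. The product $f\Delta$ is an exponential sum, and in particular it is entire. The function

$$g=(f-\tanh)(1+e^{-2v})\Delta=(1+e^{-2v})\,f\Delta-(1-e^{-2v})\Delta$$

is an exponential sum with at most $2^{M+1}$ real exponents. It satisfies $g(i\pi/2)=-2\Delta(i\pi/2)$.

Consider a factor $1+e^{-2a_k}e^{-i\pi b_k}$ of $\Delta(i\pi/2)$. If $|b_k|\le\frac12$, its real part is at least $1$. Otherwise $a_k\ge\eta/2$, and its modulus is at least $1-e^{-\eta}$. Lemma C.1 now gives

$$2(1-e^{-\eta})^M\le\kappa\,2^M(1+e^{2\eta})\sup_{[-\eta,\eta]}|f-\tanh|.$$

This bounds the error from below in terms of $M$ and $\eta$ alone. □

### C.2 One layer cannot multiply two rates

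*Proof of Theorem 1.* Suppose $Q_i$ contains $h_jh_k$, with $j\ne k$ and coefficient $\beta\ne0$. Use the inputs $u_1=x_1e_j+x_2e_k$ and $u_2=we_i$. Component $i$ of $h_2$ is $\tanh(p(x)+w)$, where

$$p(x)=\alpha\tanh^2x_1+\beta\tanh x_1\tanh x_2+\gamma\tanh^2x_2$$

for some constants $\alpha,\gamma$. Fix an open square $K\subset[-1,1]^2$ on which $|p|\le\frac12$.

For a student with $s=1$ and $M$ neurons, component $i$ of $\hat h_2$ has the form

$$c_0+\sum_{\nu=1}^Mc_\nu\tanh\big(a_\nu(x)+b_\nu w\big).$$

Each $a_\nu$ is an affine combination of the $M$ functions $\tanh(\omega_\mu\cdot x+\text{const})$ computed at the first tick. As in [3], choose unit vectors $\zeta_\mu\perp\omega_\mu$. The operator $\prod_\mu\partial_{\zeta_\mu}$, of order $M$, annihilates every $a_\nu$.

Assume $M=M_1(Q)<\infty$. For $n\ge2$, choose a student with error below the threshold of Lemma C.2 for $\eta=1/n$, and call its operator $\mathcal D_n$. Substitute $w=v-p(x)$ with $|v|\le1/n$. By that lemma, for every $x\in K$ there is $\nu$ with $b_\nu\ne0$ and

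$$|a_\nu(x)/b_\nu-p(x)|<1/n.$$

Hence, for one value of $\nu$, the function $g_n=a_\nu/b_\nu-p$ satisfies $|g_n|<1/n$ on a set of area at least $\operatorname{vol}(K)/M$. The functions $g_n$ belong to one definable family, and $\mathcal D_ng_n=-\mathcal D_np$.

Along a subsequence the unit vectors converge. So $\mathcal D_n$ tends to a nonzero operator $\mathcal D=\sum_{r=0}^Md_r\partial_1^r\partial_2^{M-r}$, and $\mathcal D_np\to\mathcal Dp$ uniformly on $K$. Apply Lemma A.1 to all derivatives of order $M$ of $g_n$. It follows that, for every $\delta>0$, the set $\{x\in K:|\mathcal Dp|\le\delta\}$ has area at least $\operatorname{vol}(K)/M$.

Thus the analytic function $\mathcal Dp$ vanishes on a set of positive area, and so it vanishes identically. Applying $\partial_1\partial_2$ gives

$$\beta\sum_{r=0}^Md_r\tanh^{(r+1)}(x_1)\tanh^{(M-r+1)}(x_2)=0.$$

The $r$-th derivative of $\tanh$ is a polynomial of degree $r+1$ in $\tanh$, so these products are linearly independent. Hence all $d_r$ vanish, a contradiction.

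Conversely, suppose $Q_i(h)=\sum_j\mathcal W_{ijj}h_j^2$ for all $i$. For each teacher neuron $j$, use two student neurons $z_j=\tanh a_j$ and $z_j'=\tanh(a_j+\delta)$, which have the same incoming weights and start from $a_j=0$. As $\delta\to0$,

$$1-(z_j'-z_j)/\delta\ \longrightarrow\ 1-\tanh'a_j=z_j^2,$$

uniformly in $a_j$. Substituting this affine expression for $h_j^2$ in (2) gives real-time students with $2N$ neurons, whose error tends to zero on every finite horizon. □
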